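# Limits of Weak-Derivative Policy Gradients: Mixing Does Not Remove the Horizon in Four State Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak-derivative policy gradient methods estimate a difference of action values from two "phantom" roll-outs of geometric length. In a rapidly mixing finite MDP, this difference can be estimated at a cost that does not grow with the horizon $H=1/(1-\gamma)$. We study Lipschitz MDPs on $[0,1]^p$ that mix at a known rate $\rho$, and prove four results about the large-sample minimax cost: (i) for $p\ge4$, phantom roll-outs are optimal among all estimators as $H\to\infty$, including the constant, with cost $(4+o(1))\frac{1+\rho}{1-\rho}H^2$; (ii) for $p\le2$, repeating the Jordan decomposition at every step gives a cost independent of $H$; (iii) without discounting, root-$n$ estimation is possible for $p\le2$ and impossible for $p\ge4$; (iv) for $p\ge4$, the cost of the full gradient is of order $H^3/(1-\rho)$. The case $p=3$ remains open.

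## I. Introduction

Policy gradient methods improve a parametrized controller using simulated estimates of the gradient of its reward. Bhatt, Koppel and Krishnamurthy [1] obtain such estimates in continuous state spaces from the Jordan decomposition of the derivative of the policy. Their algorithm, PG-JD, starts two phantom trajectories from one state with different first actions, runs them independently for a common geometric time, and subtracts the returns. They assume a Lipschitz, geometrically ergodic model, but their $O(H^5)$ variance bound does not use ergodicity.

One would expect ergodicity to allow a much better estimator. The first action is forgotten after a few mixing times, so most of each roll-out is noise. Classical weak-derivative methods stop when the two trajectories couple [2]. For finite state spaces, Cheikhi and Russo [3] bound the error of temporal-difference estimates of value differences by a crossing time in place of the horizon. Wang, Blanchet and Glynn [4] obtain horizon-free minimax rates for estimating a tabular $Q$-function up to a constant. In general state spaces, the horizon can be removed when a coupled transition kernel is available [5], [6]. The simulator of [1], however, supplies only independent trials.

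Existing lower bounds do not decide what is possible with such a simulator. The efficiency bounds of [7], [8] are local, and the bound of [4] for differences is horizon-free. The examples in [3] where Monte Carlo is as good as temporal differences have trajectories that never meet. To our knowledge, no minimax lower bound growing with $H$ was known for action-value differences in uniformly mixing Lipschitz models.

We prove the following.

1. In dimension $p\ge4$, the leading cost of the phantom roll-outs cannot be reduced by any constant factor, for any $\rho>0$. This covers biased estimators, learned critics and model-based methods.
2. In dimension $p\le2$, the horizon can be removed entirely.
3. At $\gamma=1$, these two regimes have different rates of convergence.
4. For the full gradient and $p\ge4$, PG-JD can be improved by a factor of order $H$, and by no more.

Several ideas are borrowed. That efficiency bounds may be unattainable under low smoothness goes back to Ritov and Bickel [9]. Hiding informative collisions among uninformative ones comes from lower bounds for closeness testing [10]. We also use a discrete form of the van Trees argument [11]. The new ingredient is a noisy, masked shift register that carries a small signal for arbitrarily many steps inside a rapidly mixing, contracting chain.

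Sec. II defines the model. Sec. III treats phantom roll-outs, Sec. IV low dimensions, and Sec. V the full gradient. All proofs are in the Appendix.

## II. Problem Formulation and Minimax Cost

The state space is $[0,1]^p$ with the $\ell_1$ distance $|\cdot|$, and the action space is $\mathbb R$. Fix $\rho\in(0,1)$ and put $\tau=1/(1-\rho)$. Let $\mathcal K$ denote the Kantorovich distance. The class $\mathcal M_p(\rho)$ consists of the MDPs whose reward $r$ and transition law $\mathcal T$ satisfy:

- **(i)** $|r|\le1$, and $r$ is $3$-Lipschitz in $(x,a)$.
- **(ii)** $\mathcal K(\mathcal T(\cdot|x,a),\mathcal T(\cdot|\tilde x,\tilde a))\le\rho(|x-\tilde x|+|a-\tilde a|)$.
- **(iii)** There is a probability measure $\nu$ with $\mathcal T(\cdot|x,a)\ge(1-\rho)\nu$ for all $(x,a)$.

These strengthen the three model assumptions of [1].

We use the simplest Gaussian policy, $\mu_\theta=\mathcal N(\theta,\sigma^2)$, at $\theta=0$. Its Jordan decomposition is $\nabla\mu_\theta=g(\mu^\oplus-\mu^\ominus)$, where $g=1/\sqrt{2\pi\sigma^2}$, $\mu^\oplus$ is a Rayleigh law, and $\mu^\ominus$ is its mirror image.

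Run two independent trajectories from $x_0$. Draw their first actions from $\mu^\oplus$ and $\mu^\ominus$, and all later actions from $\mu_\theta$. Call their rewards $r_t^\oplus$ and $r_t^\ominus$. The *phantom difference* and its estimator from [1] are
$$
D=\sum_{t\ge0}\gamma^t\,\mathbb E(r_t^\oplus-r_t^\ominus),\qquad
\hat D=\sum_{t=0}^{T}(r_t^\oplus-r_t^\ominus),
$$
where $T$ is independent of the trajectories and $\mathbb P(T\ge t)=\gamma^t$. By (iii), $D$ is also defined at $\gamma=1$. PG-JD estimates the gradient of the discounted reward $J(\theta)$ by $gH\hat D$, with the starting state drawn from the discounted occupancy measure.

An estimator knows $r,x_0,\gamma,\rho$ and the policy. In one *call*, it chooses any pair $(x,a)$ and receives a fresh sample from $\mathcal T(\cdot|x,a)$. Calls may be adaptive and randomized. For a target $F$, define
$$
\mathsf R_n(F)=\inf_{\hat F}\ \sup_{\mathcal M_p(\rho)}\mathbb E(\hat F-F)^2,
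$$
where $\hat F$ makes at most $n$ calls. The lower and upper *minimax costs* are
$$
\underline C(F)=\liminf_{n\to\infty} n\mathsf R_n(F),\qquad \overline C(F)=\limsup_{n\to\infty} n\mathsf R_n(F).
$$

**Proposition 1.** *Let $F$ be bounded on $\mathcal M_p(\rho)$. Suppose that, throughout the class, an unbiased estimator of $F$ has variance at most $v$, and its number of calls has mean at most $c$ and a uniformly bounded fourth moment. Then $\overline C(F)\le vc$.*

## III. Optimality of Phantom Roll-outs

**Theorem 1.** *For every $p$ and $\gamma\in(0,1)$, the estimator $\hat D$ is unbiased, makes $2\gamma H$ calls on average, and satisfies*
$$
\operatorname{Var}\hat D\le\frac{1+\gamma\rho}{1-\gamma\rho}\Big(2H+\frac4{1-\gamma\rho^2}\Big).
$$

*Discussion:* For fixed $\rho$, this lowers the power $H^5$ in [1, Theorem 7] to $H^3$. The proof is in Appendix A. Our main theorem shows that no other estimator of $D$ does better to leading order.

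**Theorem 2.** *Let $p\ge4$. For $\gamma\in(0,1)$,*
$$
\underline C(D)\ \ge\ \frac{4\gamma^2(1-\rho^2)}{(1-\gamma\rho)^2}\,H^2 .
$$
*For $\gamma=1$, $\underline C(D)=\infty$.*

Combining these theorems with Proposition 1 gives the exact constant.

**Corollary 3.** *Fix $p\ge4$ and $\rho\in(0,1)$. As $\gamma\to1$, both $\underline C(D)$ and $\overline C(D)$ equal*
$$
(4+o(1))\,\frac{1+\rho}{1-\rho}\,H^2,
$$
*and averaging the phantom roll-outs of [1] attains this value.*

*Discussion:* Theorem 2 is proved in Appendices B–D. Averaged roll-outs attain the constant without knowing $\rho$. The bounds are already close at the discount $\gamma=0.97$ used in [1]: for $\rho=0.1$ they are about $4.57H^2$ and $5.00H^2$.

The limit $n\to\infty$ is taken first, and this matters for biased estimators. Truncating the discounted roll-outs after $\tau\log n$ steps gives risk $O(\tau^3\log^2n/n)$ for every $\gamma$. Theorem 2 shows that some unbounded factor must remain in any such guarantee. For unbiased estimators as in Proposition 1, it bounds variance times expected calls for a single estimate.

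**Example 1.** Let the first coordinate of the next state be Bernoulli with mean $\frac{1-\rho}2+\rho x^{(1)}$, let the other coordinates be zero, and let $r=2x^{(1)}-1$. From $x^{(1)}\in\{0,1\}$, the rewards have covariances $\rho^{|t-s|}-\rho^{s+t}$. Hence $\operatorname{Var}\hat D\sim2H\frac{1+\rho}{1-\rho}$. This chain alone is easy for a tabular method. The hard instances attach a hidden memory to it.

## IV. Repeated Jordan Decomposition in Low Dimension

In low dimension, particles of opposite sign land close enough to cancel. Such cancellation is familiar from fermion Monte Carlo [12]. Here it amounts to taking a Jordan decomposition over states after every transition.

Put $\beta=(1+\rho)/2$. The quantities $\bar r(x)=\int r(x,a)\mu_\theta(da)$ and $D_0=\mathbb E(r_0^\oplus-r_0^\ominus)$ are known.

> **Algorithm 1: Repeated Jordan decomposition**
>
> Set $n_t=\lfloor n\beta^t/(4\tau)\rfloor$, $k_t=\lfloor\sqrt{n_t}/(2\tau)\rfloor$ and $w_0=1$. Let $t_*$ be the first $t$ with $k_t=0$. For $t=0,\dots,t_*-1$:
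>
> **Step 1.** Draw $n_t$ independent states from each of $\alpha_t^\oplus$ and $\alpha_t^\ominus$, and advance each by one step under $\mu_\theta$. At $t=0$, start from $x_0$ with actions from $\mu^\oplus$ and $\mu^\ominus$ instead.
>
> **Step 2.** Partition the state space into $k_t^p$ equal cubes and round the results to their centres. Let $\alpha_{t+1}$ be $w_t$ times the difference of the two empirical laws.
>
> **Step 3.** Take the Jordan decomposition $\alpha_{t+1}=w_{t+1}(\alpha_{t+1}^\oplus-\alpha_{t+1}^\ominus)$ into mutually singular probability measures. If $w_{t+1}=0$, set all later measures to zero.
>
> **Output:** $D_0+\sum_{t=1}^{t_*-1}\gamma^t\int\bar r\,d\alpha_t$.

**Theorem 4.** *For $p\le2$ and every $\gamma\in(0,1]$, Algorithm 1 gives $\overline C(D)\le10^5\tau^7$.*

*Discussion:* The proof is in Appendix E, and the power of $\tau$ is not optimized. At $\gamma=1$, the minimax risk is $O(1/n)$ in the plane, whereas $n\mathsf R_n(D)\to\infty$ in dimension four under the same assumptions.

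## V. Complexity of the Full Gradient

**Theorem 5.** *Let $p\ge4$ and $\max\{\rho,1/2\}\le\gamma<1$. Then*
$$
\frac{\tau H^3}{151\,\sigma^2}\le\underline C(\nabla J)\le\overline C(\nabla J)\le\frac{400\,\tau H^3}{\sigma^2}.
$$
*For the long-run average reward $\bar J$, $\underline C(\nabla\bar J)=\infty$.*

*Discussion:* The proof is in Appendix F. By Theorem 1 and Example 1, the worst-case variance times calls of PG-JD is of order $\tau H^4/\sigma^2$ for large $H$. Its roll-outs estimate $D$ optimally, and the extra factor $H$ comes from differentiating only one action per roll-out. The upper bound in Theorem 5 uses the scores of all actions along a trajectory, as in [13].

*Remark:* We do not know whether the cost of $D$ is bounded in $H$ for $p=3$. Algorithm 1 needs $O(n)$ cells of side $n^{-1/2}$ to cover the state space, whereas our lower bound uses order $n^2$ such cells.

## Appendix

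### A. Proofs of Proposition 1 and Theorem 1

For Proposition 1, average $\lfloor(1-\delta)n/c\rfloor$ independent copies, and output zero if the budget runs out. By the fourth-moment bound, this happens with probability $O(n^{-2})$. Let $n\to\infty$ and then $\delta\to0$. ∎

For Theorem 1, unbiasedness follows from $\mathbb P(T\ge t)=\gamma^t$, and the number of calls is $2T$. By (iii), for $s\le t$ the function $\mathbb E[r_t|x_s,a_s]$ takes values in an interval of length $2\rho^{t-s}$. So on either trajectory $|\operatorname{Cov}(r_s,r_t)|\le\rho^{|t-s|}$, and also $|\mathbb E(r_t^\oplus-r_t^\ominus)|\le2\rho^t$. Independence gives
$$
\mathbb E\hat D^2\le\sum_{s,t\ge0}\gamma^{\max(s,t)}\big(2\rho^{|t-s|}+4\rho^{s+t}\big),
$$
which sums to the stated bound. ∎

### B. The Hard Instances

It suffices to take $p=4$, since further coordinates can be ignored and set to zero.

Fix $\lambda\in(0,\rho)$, $\zeta>0$, and integers $m\ge1$ and $W\ge2$. Fix $\kappa\in(0,1/6)$ so small that
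$$
\lambda<\rho(1-2\kappa),\qquad(1-\kappa)^2(1-\lambda)>1-\rho. \tag{1}
$$
These parameters stay fixed as $n\to\infty$, and implied constants may depend on them.

**Registers.** A register is a pair of integers $v=(k,j)$ with $1\le k\le m$ and $|j|\le k$. We call $k$ its depth. Put $q_0=W$ and $q_k=q_{k-1}+R_k$, choosing the integers $R_k\ge q_{k-1}$ successively so large that
$$
\prod_{(k,j)}\Big(1-\frac{2q_{k-1}}{2R_k+1}\Big)\ge1-\kappa. \tag{2}
$$
Let $Z$ be the set of integer vectors $z$ with $|z_{k,j}|\le q_k$. Let $\xi$ have independent entries, uniform on the integers in $[-R_k,R_k]$, and let $f$ be its mass function.

For $s=\pm1$, the linear map $A_s$ moves entry $(k,j)$ to $(k+1,j+s)$, discards depth $m$, and fills the other entries with zeros. We use two choices of an input vector $\iota$ and a linear read-out $B$, where $\mathbf e_v$ is a unit vector:

- *Version D:* $\iota(y,s)=s\mathbf 1\{y=0\}\mathbf e_{1,s}$ and $B(z)=\sum_vz_v$.
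- *Version J:* $\iota(y,s)=\mathbf e_{1,s}$ and $B(z)=\sum_j\operatorname{sgn}(j)z_{m,j}$.

In both, $A_sz+\omega\iota+\xi\in Z$ whenever $z\in Z$ and $\omega\in\{0,\dots,W\}$.

**Grid.** Put
$$
\bar B=\max_Z|B|,\quad\varepsilon=\frac\rho{8|Z|},\quad u=\sqrt{\zeta/n},\quad\eta=\frac{2u\bar B}{\rho\varepsilon^m},\quad M=\lfloor\kappa/\eta\rfloor .
$$
A *cell* is an element $c$ of $\{0,\dots,M-1\}^4$. There are $S=M^4$ cells, so $n^2/S\to\chi$ for some $\chi\in(0,\infty)$.

For $d\in Z$, let $N_k(d)\in\{0,\dots,|Z|-1\}$ number the possible depth-$k$ blocks of $d$ injectively. Represent $(y,c,d)$, with $y=\pm1$, by the point
$$
\eta c+\Big((1-\kappa)\mathbf 1\{y=1\}+\eta\sum_{k=1}^m\varepsilon^kN_k(d),\ 0,0,0\Big).
$$
Add the *start points* $(1/2,\eta c^{(2)},\eta c^{(3)},\eta c^{(4)})$, and let $x_0$ be one of them. Together these points form a product grid in the cube.

**Transitions.** An instance is specified by an integer $\omega\in\{0,\dots,W\}$, a probability vector $\Pi$ on the cells, and a *mask* $h_c$ for every cell. A mask permutes the values of each register separately. The hidden content of $(y,c,d)$ is $z=h_c(d)$. Start points have $y=0$ and $z=0$.

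Given a grid point and a sign $s$, the transition is as follows.

1. With probability $\kappa$ it is a *decoy*: draw $c'\sim\Pi$ and, independently, $z'$ uniformly from $Z$.
2. Otherwise it is *regular*: draw $c'$ uniformly and set $z'=A_sz+\omega\iota(y,s)+\xi$.
3. Draw $y'=\pm1$ with mean $\lambda y+uB(z')$, and return $(y',c',h_{c'}^{-1}(z'))$.

Let $\operatorname{clip}$ denote truncation to $[-1,1]$. An action $a$ produces a random sign with mean $\operatorname{clip}(a/\kappa)$. Extend the kernel to the cube by clamping to the range of the grid and interpolating multilinearly. The reward is $\operatorname{clip}(3(x^{(1)}-1/2))$, which equals $y$ on the grid.

**Proposition 2.** *For large $n$, every instance lies in $\mathcal M_4(\rho)$.*

*Proof.* Assumption (i) is clear.

For (iii), a regular transition gives every $z'$ with $|z'_{k,j}|\le R_k-q_{k-1}$ for all $(k,j)$ the same probability, whatever the input. By (2), all rows dominate a common measure of mass at least $(1-\kappa)^2(1-\lambda-u\bar B)$. By (1), this exceeds $1-\rho$ for large $n$. Mixtures of rows dominate the same measure.

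For (ii), couple the transitions from two grid points with the same sign by sharing all randomness in steps 1 and 2. The bits $y'$ can then be coupled to differ with probability at most $\frac\lambda2|y-\tilde y|+u\bar B$. We use the bound $\sum_{l>k}\varepsilon^lN_l\le\rho\varepsilon^k/4$.

If $y\ne\tilde y$, the inputs are at least $(\frac12-\kappa)|y-\tilde y|$ apart. The expected distance between the outputs is at most $\frac\lambda2|y-\tilde y|+O(\eta)$, so (1) gives the claim.

If $y=\tilde y=0$, the rows coincide. If $y=\tilde y\ne0$, let $k$ be the first depth at which the inputs differ, counting the cell as depth zero. The inputs are at least $\frac34\eta\varepsilon^k$ apart. The outputs agree at all depths up to and including $k$, so their expected distance is at most
$$
\tfrac14\rho\eta\varepsilon^k+u\bar B\le\tfrac34\rho\eta\varepsilon^k.
$$

Multilinear interpolation preserves the Lipschitz constant in each coordinate, and hence in $\ell_1$. Finally, changing the sign moves a row by $O(\eta)$ in $\mathcal K$, so the Lipschitz constant in $a$ tends to zero. ∎

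### C. Neighbouring Instances Are Hard to Distinguish

Draw all masks independently and uniformly. Independently, draw $\Pi$ from the Dirichlet law with all parameters $K/S$, where $K=n^{7/4}$.

Every call is a known mixture of calls at a grid point with a chosen sign, so we may let the estimator make such calls directly. To bound a Bayes risk, we may also take it to be deterministic, with exactly $n$ calls. Fix one such estimator for each $n$.

The *transcript* is the list of responses, and it determines the queries. Let $P_\omega$ be its law, averaged over the masks and $\Pi$. Call $i$ has input $(y_i,z_i,s_i)$, input vector $\iota_i$, output $(y_i',c_i,z_i')$, and decoy indicator $I_i$. The sequence $(I_i,c_i)$ can be drawn in advance, independently of the masks, and its law does not depend on $\omega$.

Let $\mathcal G$ be the event that every cell returned more than once is returned only by decoys. Its probability may be small, but conditioning on it is invisible to the estimator.

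**Proposition 3.** *We have $\mathbb P(\mathcal G)\to e^{-(1-\kappa^2)\chi/2}$. The total variation distance between $P_\omega$ and the law of the transcript given $\mathcal G$ tends to zero.*

*Proof.* With $\Pi$ integrated out, the decoy cells follow a Pólya urn [14]. A decoy preceded by $l$ decoys copies the cell of each of them with probability $1/(K+l)$, and otherwise draws a uniform cell.

By exchangeability, three given calls return the same cell with probability at most $6/K^2$. Since $n^3/K^2\to0$, we may discard transcripts with such a triple. The set $\mathcal P$ of pairs $i<j$ with $c_i=c_j$ is then a matching.

Let $\mathcal O$ consist of the masks and the transcript. It determines the bounded numbers
$$
\vartheta_i=\frac{(1-\kappa)|Z|}{\kappa}f(z_i'-A_{s_i}z_i-\omega\iota_i).
$$
Given $\mathcal O$, the probability of the vector $I$ is proportional to
$$
\prod_{0\le l<\sum_iI_i}(1+l/K)^{-1}\ \prod_i\vartheta_i^{1-I_i}\prod_{(i,j)\in\mathcal P}(1+S/K)^{I_iI_j}.
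$$
Changing one decoy to a regular call multiplies the first product by a number in $[1,1+n/K]$. Put $w_{ij}=(1+\vartheta_i)(1+\vartheta_j)-1$. Summing over the types of the matched calls, with the other types fixed, gives
$$
\prod_{\mathcal P}\Big(1+\frac{Kw_{ij}}{S+K}\Big)\le\frac1{\mathbb P(\mathcal G|\mathcal O)}\le\prod_{\mathcal P}\Big(1+\Big(1+\frac nK\Big)^2\frac{Kw_{ij}}{S+K}\Big).
$$
As $K/S\to0$ and $n/K\to0$,
$$
-\log\mathbb P(\mathcal G|\mathcal O)=(1+o(1))\frac KS\sum_{\mathcal P}w_{ij}. \tag{3}
$$

The expected number of pairs whose later call drew a uniform cell is at most $n^2/S=O(1)$. These pairs contribute $o_P(1)$ to (3). In every other pair, $j$ copies $i$, and $w_{ij}=X_iX_j-I_iI_j$, where $X_i=I_i(1+\vartheta_i)$.

Given the masks and all earlier responses and types, $X_j$ has mean $1$ and $I_j$ has mean $\kappa$. Let $Y$ denote either sequence, and let $\bar Y$ be its conditional mean. Put $U_j=Y_iY_j$ if $j$ copies $i$, and $U_j=0$ if $j$ copies nothing. Then
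$$
\mathbb E[U_j|\text{past}]=\frac{\bar Y\sum_{i<j}Y_i}{K+\sum_{i<j}I_i}.
$$
Doob's inequality gives $\sum_{i<j}Y_i=\bar Yj+O_P(\sqrt n)$, uniformly in $j\le n$. The martingale $\sum_j(U_j-\mathbb E[U_j|\text{past}])$ has variance $O(n^2/K)$, and $n^2/K\to\infty$. Hence
$$
\sum_jU_j=\big(\bar Y^2/2+o_P(1)\big)\,n^2/K.
$$

So (3) tends in probability to $(1-\kappa^2)\chi/2$, and bounded convergence gives the first claim. Conditioning on $\mathcal G$ changes the law of $\mathcal O$ by the density $\mathbb P(\mathcal G|\mathcal O)/\mathbb P(\mathcal G)$, which tends to one in $L^1$. ∎

Write $\operatorname{Aff}(P,Q)=\sum\sqrt{PQ}$ for the Hellinger affinity.

**Proposition 4.** *For $0\le\omega<W$,*
$$
\liminf_n\operatorname{Aff}(P_\omega,P_{\omega+1})\ge1-\frac\zeta{8(1-\lambda^2)}.
$$

*Proof.* Affinity is uniformly continuous in total variation, so by Proposition 3 we may condition both laws on $\mathcal G$. Put $b_i=\lambda y_i+uB(z_i')$. The joint probability of the types, the masks $h$ and the transcript is
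$$
\prod_{i\text{ regular}}f(z_i'-A_{s_i}z_i-\omega\iota_i)\ \prod_{i=1}^n\frac{1+y_i'b_i}2, \tag{4}
$$
times a factor that depends on neither $h$ nor $\omega$.

*Step 1: changing the masks.* Fix the types, the transcript and masks $h$ of positive joint probability. We construct masks $\tilde h$ that produce the same transcript under $\omega+1$ with the same noise vectors $\xi_i$. Tildes denote hidden contents under $\tilde h$.

Proceed by increasing depth. For each regular call $i$ and register $v$, set
$$
\delta_{i,v}=\big[A_{s_i}(\tilde z_i-z_i)+\iota_i\big]_v. \tag{5}
$$
This involves only masks at the preceding depth. In register $v$, let $\tilde h_{c_i}$ be $h_{c_i}$ followed by the transposition of the values $z'_{i,v}$ and $z'_{i,v}+\delta_{i,v}$. The second value is in range because it equals $[A_{s_i}\tilde z_i+(\omega+1)\iota_i+\xi_i]_v$. Leave all other masks unchanged.

On $\mathcal G$, a cell returned by a regular call is returned by no other call. The construction is therefore consistent, and $\tilde z_i'=z_i'+\delta_i$, with $\delta_i=0$ for decoys. The first product in (4) is unchanged when $(\omega,h)$ is replaced by $(\omega+1,\tilde h)$. The map $h\mapsto\tilde h$ is injective, since (5) lets us recover and undo the transpositions depth by depth.

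Call $j$ the *parent* of $i$ if $j$ is regular and returns the cell queried in call $i$. We allow $j\ge i$. Then $|\tilde z_{i,v}-z_{i,v}|\le|\delta_{j,v}|$, and $\tilde z_i=z_i$ if $i$ has no parent.

Apply induction on $k$ in (5), for all calls at once. In Version J, the entries of $\delta_i$ at depth $k$ have total absolute value at most one. In Version D, the same holds for all entries at depths up to $k$ together, because $\iota_i\ne0$ only at start points. In both versions, $\Delta_i=B(\delta_i)$ satisfies $|\Delta_i|\le1$.

By injectivity and the Cauchy–Schwarz inequality, the affinity of the conditioned transcript laws is at least
$$
\mathbb E_\omega\Big[\prod_i\sqrt{L_i}\ \Big|\ \mathcal G\Big],\qquad L_i=1+\frac{uy_i'\Delta_i}{1+y_i'b_i}. \tag{6}
$$

*Step 2: a causal approximation.* The number $\Delta_i$ may depend on later calls. Let $\Delta_i^\circ$ be its value when Step 1 is applied to the first $i$ calls only, and define $L_i^\circ$ accordingly. Then $|\Delta_i^\circ|\le1$, and $\Delta_i^\circ$ is determined before $y_i'$ is drawn.

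Two random signs with means $b$ and $b+e$ have affinity $1-e^2/(8(1-b^2))+O(|e|^3)$. Since $|b_i|\le\lambda+o(1)$, successive conditioning gives
$$
\mathbb E_\omega\Big[\prod_iL_i^\circ\,\Big|\,\mathcal G\Big]=1,\qquad
\mathbb E_\omega\Big[\prod_i\sqrt{L_i^\circ}\,\Big|\,\mathcal G\Big]\ge1-\frac{nu^2}{8(1-\lambda^2)}-o(1). \tag{7}
$$

*Step 3: the approximation error.* Follow parents from $i$ among the first $i$ calls, taking the earliest candidate if there are several off $\mathcal G$. On $\mathcal G$, if the path cycles or reaches a call at a start point, then $\Delta_i=\Delta_i^\circ$. Otherwise the path ends at a call that queried some cell $c_i^*$, and $\Delta_i=\Delta_i^\circ$ unless a regular call after $i$ returns $c_i^*$.

The cell $c_i^*$ is determined at time $i$, so that event has unconditional probability at most $n/S$. The number $N_*$ of indices with $\Delta_i\ne\Delta_i^\circ$ therefore satisfies
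$$
\mathbb E[N_*|\mathcal G]\le\frac{n^2}{S\,\mathbb P(\mathcal G)}=O(1).
$$
Each such index changes $\sqrt{L_i}$ by a factor $1+O(u)$. Thus, for a constant $C$,
$$
\prod_i\sqrt{L_i}\ge\big(1-\min\{1,CuN_*\}\big)\prod_i\sqrt{L_i^\circ}.
$$
By Cauchy–Schwarz and the first identity in (7), the loss in expectation is at most $\sqrt{Cu\,\mathbb E[N_*|\mathcal G]}=o(1)$. Combining (6), (7) and $nu^2=\zeta$ completes the proof. ∎

**Proposition 5.** *Suppose a target equals $F=\omega u\Lambda$ on the hard instances, where $\Lambda$ does not depend on $h,\Pi,n,W$ or $\zeta$. Then $\underline C(F)\ge(1-\lambda^2)\Lambda^2$.*

*Proof.* Let $a_\omega=\sqrt{2/W}\sin(\pi\omega/W)$. Then $a_0=a_W=0$, $\sum a_\omega^2=1$ and $\sum a_\omega a_{\omega+1}=\cos(\pi/W)$. Let $\mathsf B$ be the Bayes risk of the estimator under the prior $a_\omega^2$.

On pairs consisting of $\omega\in\{0,\dots,W-1\}$ and a transcript, define the probability laws $P=a_\omega^2P_\omega$ and $Q=a_{\omega+1}^2P_{\omega+1}$. Put $\varphi=\hat F-(\omega+\frac12)u\Lambda$. Under $P$ and $Q$, the variable $\varphi$ is distributed as the estimation error shifted by $-u\Lambda/2$ and $+u\Lambda/2$, respectively. Hence
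$$
\begin{aligned}
u^2\Lambda^2=\Big(\sum\varphi\,(Q-P)\Big)^2
&\le\sum(\sqrt Q-\sqrt P)^2\cdot2\sum\varphi^2(P+Q)\\
&=2\big(1-\operatorname{Aff}(P,Q)\big)(4\mathsf B+u^2\Lambda^2).
\end{aligned}
$$
We have $\operatorname{Aff}(P,Q)=\sum a_\omega a_{\omega+1}\operatorname{Aff}(P_\omega,P_{\omega+1})$, so Proposition 4 gives
$$
2\big(1-\operatorname{Aff}(P,Q)\big)\le\frac{\pi^2}{W^2}+\frac{\zeta}{4(1-\lambda^2)}+o(1).
$$
The minimax risk dominates the optimal Bayes risk. Therefore
$$
\underline C(F)\ge\frac{\zeta\Lambda^2}{4\pi^2/W^2+\zeta/(1-\lambda^2)}-\frac{\zeta\Lambda^2}4 .
$$
Let $W\to\infty$ and then $\zeta\to0$. ∎

### D. Proof of Theorem 2

Both $\xi$ and the uniform law on $Z$ have mean zero. Along a trajectory from $x_0$, conditionally on the signs,
$$
\mathbb Ez_{t+1}=(1-\kappa)(A_{s_t}\mathbb Ez_t+\omega\iota_t),\qquad
\mathbb Ey_{t+1}=\lambda\mathbb Ey_t+uB(\mathbb Ez_{t+1}). \tag{8}
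$$
In Version D, $B(\mathbb Ez_t)=\omega s_0(1-\kappa)^t$ for $1\le t\le m$, and it is zero afterwards. So for $\gamma\le1$ we have $D=\omega u\Lambda$, with
$$
\Lambda=\frac{2\,\mathbb E_{a\sim\mu^\oplus}\operatorname{clip}(a/\kappa)}{1-\gamma\lambda}\sum_{t=1}^m\gamma^t(1-\kappa)^t.
$$
Apply Proposition 5. Then let $\kappa\to0$, $m\to\infty$ and $\lambda\to\rho$, in that order. ∎

### E. Proof of Theorem 4

The algorithm makes at most $\sum_t2n_t\le n$ calls.

Let $P$ be the state kernel under the policy, and put $V=\sum_t\gamma^t(P^t\bar r-P^t\bar r(x_0))$. By (i)–(iii), $V$ is $3\tau$-Lipschitz and has oscillation at most $2\tau$. Every signed measure $\alpha$ of total mass zero satisfies $\alpha V=\alpha\bar r+\gamma\alpha PV$.

Write $\alpha_0P$ for the difference of the two phantom state laws at time one, so that $D=D_0+\gamma\alpha_0PV$. The error of the algorithm telescopes to
$$
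\sum_{t<t_*}\gamma^{t+1}(\alpha_{t+1}-\alpha_tP)V-\gamma^{t_*}\alpha_{t_*}V. \tag{9}
$$

At each step, the two rounded next-state laws are within total variation $\rho$, by (iii). There are at most $k_t^2$ cubes. The total variation error of each empirical law thus has conditional $L^2$ norm at most $k_t/(2\sqrt{n_t})\le1/(4\tau)$. Since $\rho+1/(2\tau)=\beta$, we obtain $\|w_t\|_2\le\beta^t$.

In the $t$-th term of (9), sampling contributes at most $\sqrt2\,\tau\beta^t/\sqrt{n_t}$ in $L^2$. Rounding moves each point by at most $1/k_t$, and so contributes at most $6\tau\beta^t/k_t\le24\tau^2\beta^t/\sqrt{n_t}$.

For $t<t_*$ we have $n_t\ge n\beta^t/(8\tau)$, and $\beta^{t_*}=O(\tau^3/n)$. The $L^2$ norm of (9) is therefore at most
$$
26\tau^2\sqrt{8\tau/n}\sum_{t\ge0}\beta^{t/2}+O(\tau^4/n)\le\frac{295\,\tau^{7/2}}{\sqrt n}+O(\tau^4/n).\qquad∎
$$

### F. Proof of Theorem 5

*Lower bound.* Use Version J. Under $\mu_\theta$ the signs are independent with mean $b(\theta)=\mathbb E_\theta\operatorname{clip}(a/\kappa)$, and (8) gives
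$$
J(\theta)=\omega u\,\frac{H\gamma^m(1-\kappa)^m}{1-\gamma\lambda}\,\mathbb E_\theta\operatorname{sgn}(s_1+\dots+s_m).
$$
The last expectation has derivative $b'(0)\,\mathbb E_0|s_1+\dots+s_m|$ at zero. Hölder's inequality and the fourth moment give $\mathbb E_0|s_1+\dots+s_m|\ge\sqrt{m/3}$. Also $b'(0)\to\sqrt{2/\pi}/\sigma$ as $\kappa\to0$. Proposition 5 yields
$$
\underline C(\nabla J)\ge\frac{1-\rho^2}{(1-\gamma\rho)^2}\cdot\frac{2m\gamma^{2m}H^2}{3\pi\sigma^2}.
$$
The first factor is at least $\tau/2$ because $\gamma\ge\rho$. Take $m=\lfloor H/2\rfloor\ge H/4$, so that $\gamma^{2m}\ge1/4$. The result is at least $\tau H^3/(48\pi\sigma^2)$, and $48\pi<151$.

For $\bar J$, the same computation applies with $H\gamma^m/(1-\gamma\lambda)$ replaced by $1/(1-\lambda)$. The bound is then proportional to $m$, which is arbitrary.

*Upper bound.* Run two independent trajectories under the policy, with rewards $r_t$ and $r_t'$. Let $\Psi_t=\sigma^{-2}\sum_{k\le t}a_k$ be the cumulative score of the first, with $\Psi_{-1}=0$. The likelihood-ratio identity shows that
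$$
\hat G=\sum_{t\le T}\Psi_t(r_t-r_t')
$$
is unbiased for $\nabla J$. It makes $2T$ calls.

By (iii), we may generate each transition by first tossing an independent coin and, with probability $1-\rho$, drawing the next state from $\nu$. Let $\ell_t$ be the last time up to $t$ at which the state was drawn in this way, or zero if there is none. Let $\bar r_j$ be the mean reward $j$ steps after such a draw, given no further one.

Put $\bar J=\sum_j(1-\rho)\rho^j\bar r_j$, $\tilde r_t=r_t-\bar J$ and $\tilde r_t'=r_t'-\bar J$. Let $\mathcal F_s$ be the history through $(x_s,a_s)$, including the coins. For $s\le t$,
$$
\mathbb E[\tilde r_t\mathbf 1\{\ell_t>s\}|\mathcal F_s]=\sum_{j<t-s}(1-\rho)\rho^j(\bar r_j-\bar J)=:e_{t-s}.
$$
The full series vanishes, so $|e_{t-s}|\le2\rho^{t-s}$. Also $|\mathbb E[\tilde r_t\mathbf 1\{\ell_t\le s\}|\mathcal F_s]|\le2\rho^{t-s}$.

Fix $T$, put $U_t=\Psi_{\ell_t-1}\tilde r_t$, and write
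$$
\hat G=\sum_{t\le T}U_t+\sum_{t\le T}(\Psi_t-\Psi_{\ell_t-1})\tilde r_t-\sum_{t\le T}\Psi_t\tilde r_t'. \tag{10}
$$
A draw from $\nu$ makes later rewards independent of earlier scores, so
$$
\mathbb E[U_t|\mathcal F_s]=e_{t-s}\Psi_s+\Psi_{\ell_s-1}\mathbb E[\tilde r_t\mathbf 1\{\ell_t\le s\}|\mathcal F_s].
$$
Both $\Psi_s$ and $\Psi_{\ell_s-1}$ have $L^2$ norm at most $\sqrt{s+1}/\sigma$. Hence $|\mathbb EU_sU_t|\le8\rho^{t-s}(s+1)/\sigma^2$. By independence of the trajectories, the same bound holds for $|\mathbb E\Psi_s\tilde r_s'\Psi_t\tilde r_t'|$.

The first and third sums in (10) thus each have $L^2$ norm at most $4\sqrt\tau(T+1)/\sigma$. Since $\mathbb E(t-\ell_t+1)\le\tau$, the second has norm at most $2\sqrt\tau(T+1)/\sigma$.

Finally, $\mathbb E(T+1)^2\le2H^2$ gives $\mathbb E\hat G^2\le200\tau H^2/\sigma^2$. The mean number of calls is at most $2H$, and Proposition 1 completes the proof. ∎
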